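# Deterministic Query Complexity of Certified Stackelberg and Nash Equilibria in Non-Convex Leader-Follower Network Aggregative Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Canonical duality certifies a global equilibrium of a non-convex leader-follower game by a dual variable at which the total complementary function is strongly convex. The associated gradient algorithms project onto the set of such dual variables. This paper determines the cost of giving up that projection. Consider games with bounded data, p ≥ 2 quadratic measures, and a Stackelberg equilibrium (SE) certified with strong convexity 1/κ. For any fixed accuracy below 1/200 and unrestricted dimension, the optimal number of first-order queries of a deterministic algorithm is $\binom{p+\Theta(\sqrt\kappa)}{p}$. This is $\Theta(\kappa^{p/2})$ for fixed p, and $2^{\Theta(\sqrt\kappa)}$ when p is of order $\sqrt\kappa$. The hard games can be solved with $O(\kappa^2)$ queries if the projection is supplied. Without it, a randomized algorithm solves them with a number of queries polynomial in κ and in the logarithm of the dimension. For a certified Nash equilibrium (NE), no dimension-free deterministic bound exists: a leader of dimension m needs m − 2 queries even when p = 2 and κ = 1.**

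***Index Terms*—Non-convex, leader-follower game, canonical duality, query complexity, lower bound.**

## I. Introduction

In a leader-follower network aggregative game, each follower reacts to the leader and to an average of its neighbors, while the leader sees an average of all followers [2]. When the leader's cost is non-convex, gradient play can stop at a local equilibrium. Canonical duality theory [3] offers a remedy when the cost is a convex function of quadratic measures. A stationary point of the total complementary function is globally optimal whenever its dual variable makes that function convex in the leader's strategy.

Li, Chen, Gan, Gu, and Lü [1] used this certificate to compute the Stackelberg equilibrium (SE) and the Nash equilibrium (NE). Reference [4] developed the same approach for general multi-player games. The SE algorithm of [1] converges at a rate that depends only on monotonicity and Lipschitz constants. Each iteration, however, projects the dual variable onto a set $\mathcal S^+$ defined by a matrix inequality. This set is built offline from the followers' best responses in closed form [1, Remark 4]. It is natural to ask whether a comparable rate can be reached from evaluations alone, given the promise that a certificate exists.

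For a single norm constraint or regularizer, the answer is positive. Reference [5] showed that Krylov methods solve non-convex trust-region and cubic-regularized problems of condition number κ with $O(\sqrt\kappa\ln(1/\epsilon))$ matrix-vector products, and that this is optimal for deterministic methods. It also treated the degenerate case κ = ∞ by randomization. Reference [6] handled one general quadratic constraint, and [7] handled many constraints under strict complementarity. Both use eigenvalue computations to locate a region of valid dual variables. The lower bounds in [5], [8] grow like $\sqrt\kappa$, and the recent bound for general linear systems in [9] grows like κ. To our knowledge, no published bound captures the joint effect of κ and the number p of quadratic measures.

The contributions of this paper are as follows.

- For bounded data, p ≥ 2, and accuracy below 1/200, every deterministic algorithm needs $\binom{p+\Omega(\sqrt\kappa)}{p}$ first-order queries to compute a certified SE, once the dimension is about p + 1 times this number. In the hard games the leader knows its own cost and observes the followers' complete response to every query.
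- A deterministic subspace algorithm needs $\binom{p+O(\sqrt\kappa\ln(1/\epsilon))}{p}$ queries in every dimension. For fixed accuracy, the two bounds differ only in the constant multiplying $\sqrt\kappa$, uniformly in p.
- For a certified NE, any accuracy below 1/16 requires m − 2 deterministic queries, already when p = 2 and κ = 1. One projection onto $\mathcal S^+$ solves the same games.

Several tools are borrowed. The subspace in our algorithm is the multiparameter moment-matching space of model reduction [10], and widths of solution sets of parametric equations are a standard object [11]. The resisting oracle is due to Nemirovski and Yudin [8]. The hard matrices adapt the Feynman–Kitaev encoding of a circuit [12], with geometric weights as in [13]. The circuit uses products of two reflections [14] and a superposition of their powers, as in phase estimation [12]. Lemma 4 applies the Bernstein–Walsh argument [17] to a determinant.

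Section II collects preliminaries, and Section III formulates the problem. Sections IV and V treat the SE and the NE. Section VI compares the bounds with projected and randomized algorithms, and Section VII concludes.

## II. Preliminaries

### A. Notations

All Hilbert spaces are real. We write $\|\cdot\|$ for the Hilbert or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_W$ for the projection onto a closed convex set W. Standard basis vectors are $e_i$, and Euler's number is $\mathrm e$. The unit sphere of $\mathbb R^p$ is $\mathbb S$, and $\mathbb E$ is the mean under its uniform probability measure. The space $\ell^2(\mathcal M)$ consists of the square-summable sequences $(v_t)_{t\ge0}$ in a Hilbert space $\mathcal M$.

### B. Canonical Duality and Quadratic Problems

A differentiable convex function Φ is canonical if ∇Φ is one-to-one. Its conjugate satisfies $\Phi(\xi)\ge\eta^\top\xi-\Phi^*(\eta)$, with equality when $\eta=\nabla\Phi(\xi)$.

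*Lemma 1 ([5, Lemma 1 and Corollary 2]):*

(1) If $0\prec\lambda_0I\preceq G\preceq\lambda_1I$, then for each d there is a polynomial q of degree at most d with $\|I-Gq(G)\|\le2\exp(-2d\sqrt{\lambda_0/\lambda_1})$.

(2) Consider a possibly non-convex quadratic on a ball of $\mathbb R^m$ centered at 0, with Hessian norm and radius bounded by absolute constants. For $\delta,\delta'\in(0,1/2)$, a randomized method minimizes it within δ, with probability at least 1 − δ′, using $O(\delta^{-1/2}\ln(m/\delta'))$ Hessian-vector products.

### C. Spherical Harmonics and Anticommuting Matrices

Let p ≥ 2, and let $Y_{\ell i}$, $1\le i\le h_\ell$, be an orthonormal basis of the spherical harmonics of degree ℓ.

*Lemma 2 ([15, Ch. 1]):*

(1) On $\mathbb S$, a polynomial of degree t is a combination of the $Y_{\ell i}$ with ℓ ≤ t.

(2) $\sum_iY_{\ell i}(\theta)^2=h_\ell\ge\binom{\ell+p-2}{p-2}$ for all $\theta\in\mathbb S$.

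(3) $Y_{\ell i}$ is an eigenfunction of the negative spherical Laplacian with eigenvalue ℓ(ℓ + p − 2).

(4) $Y_{\ell i}$ is an eigenfunction of every continuous kernel that depends only on $\theta^\top\theta'$, with an eigenvalue independent of i.

Let $s=2^p$, $\omega=e_1^{\otimes p}\in\mathbb R^s$, and

$$\gamma(\theta)=\sum_{j=1}^p\theta_j\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(p-j)}.$$

These standard symmetric matrices satisfy

$$\gamma(\theta)\gamma(\theta')+\gamma(\theta')\gamma(\theta)=2(\theta^\top\theta')I,\qquad\omega^\top\gamma(\theta)\omega=0.\tag{1}$$

In particular, γ(θ) is an orthogonal involution for $\theta\in\mathbb S$, and $\langle\gamma(\theta)\omega,\gamma(\theta')\omega\rangle=\theta^\top\theta'$.

## III. Problem Formulation

### A. System Model

There are N ≥ 2 followers, connected by a row-stochastic matrix $\mathcal A=[a_{ij}]$ with zero diagonal. Follower i chooses $x_i\in\Omega_i\subset\mathbb R^n$ to minimize

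$$J_i^F=\tfrac12x_i^\top Q_ix_i+\Big(\sum_ja_{ij}x_j+P_{0i}y\Big)^\top x_i,\qquad Q_i\succ0.\tag{2}$$

The leader sees a convex combination $\sigma_0(\boldsymbol x)=\sum_ia_{0i}x_i$. It chooses y in $\Omega_y=\{y\in\mathbb R^m:\|y\|\le4\}$ to minimize

$$J^L(y,\sigma_0)=\tfrac12\|y\|^2-b_0^\top y+\Phi(\Lambda(y,\sigma_0)).\tag{3}$$

Here Λ has p quadratic components, called measures, and $\Phi:\mathbb R^p\to\mathbb R$ is a convex, 1-smooth canonical function. This is the model of [1], with quadratic and linear terms of the kind mentioned in [1, Remark 1]. Remark 2 below shows that the SE lower bound does not depend on keeping these terms outside Φ.

### B. Stackelberg Equilibrium

As in [1, Section IV], let $\Omega_i=\mathbb R^n$ and let $Q=\mathrm{diag}(Q_1,\dots,Q_N)+\mathcal A\otimes I_n$ be invertible. The followers' response BR(y) is then linear. Hence $\Gamma(y)=\Lambda(y,\sigma_0(BR(y)))$ has components

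$$\Gamma_j(y)=\tfrac12y^\top A_jy-b_j^\top y+c_j,\qquad A_j=A_j^\top.$$

An SE strategy minimizes $J(y)=\frac12\|y\|^2-b_0^\top y+\Phi(\Gamma(y))$ over $\Omega_y$. A point $\hat y\in\Omega_y$ is an *ε-SE* if $J(\hat y)\le\min_{\Omega_y}J+\epsilon$.

Put $A(\eta)=\sum_j\eta_jA_j$, $G(\eta)=I+A(\eta)$, and $b(\eta)=b_0+\sum_j\eta_jb_j$. For κ ≥ 1, the total complementary function and the dual feasible set are

$$\Pi(y,\eta)=\tfrac12y^\top G(\eta)y-b(\eta)^\top y+c^\top\eta-\Phi^*(\eta),$$

$$\mathcal S^+=\{\eta:\|\eta\|\le4,\ G(\eta)\succeq\kappa^{-1}I\}.$$

The ball replaces the bounded range used in [1]. The set $\mathcal S^+$ always contains 0.

*Assumption 1:* $\|b_0\|\le10$ and $\|c\|\le10$. For all η, both $\|A(\eta)\|$ and $\|\sum_j\eta_jb_j\|$ are at most $10\|\eta\|$.

*Assumption 2:* There are $y^\diamond\in\Omega_y$ and $\eta^\diamond\in\mathcal S^+$ with $G(\eta^\diamond)y^\diamond=b(\eta^\diamond)$ and $\eta^\diamond=\nabla\Phi(\Gamma(y^\diamond))$.

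Assumption 2 is the certificate of [1, Theorem 1] with vanishing gradients. It gives

$$\begin{aligned}J(y)-J(y^\diamond)={}&\tfrac12(y-y^\diamond)^\top G(\eta^\diamond)(y-y^\diamond)\\&+\Phi(\Gamma(y))-\Phi(\Gamma(y^\diamond))-\eta^{\diamond\top}(\Gamma(y)-\Gamma(y^\diamond)).\end{aligned}$$

The second line lies between 0 and $\frac12\|\Gamma(y)-\Gamma(y^\diamond)\|^2$. Moreover, $\|G(\eta^\diamond)\|\le41$, and Γ is 50-Lipschitz on $\Omega_y$. Therefore

$$\frac1{2\kappa}\|y-y^\diamond\|^2\le J(y)-J(y^\diamond)\le1271\|y-y^\diamond\|^2,\qquad y\in\Omega_y.\tag{4}$$

*Definition 1 (Query complexity):* An algorithm knows m, p, κ, Φ, and $b_0$. A query at $y\in\Omega_y$ returns Γ(y) and the entire Jacobian ∇Γ(y). Computation between queries is unrestricted. Let $\mathcal T(p,\kappa,\epsilon)$ be the least number of queries with which a deterministic algorithm finds an ε-SE of every game, of any dimension, satisfying Assumptions 1 and 2.

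One query determines both partial gradients of Π(y, η) for all η. The model thus covers every operation of [1, Algorithm 1] that updates (y, η), except the projection onto $\mathcal S^+$. It also allows arbitrary step sizes, momentum, penalties, and deterministic restarts.

### C. Nash Equilibrium

A feasible profile is an *ε-NE* if no player can lower its cost by more than ε through a unilateral change. For this problem the sets $\Omega_i$ are compact. A query at (y, σ) returns Λ(y, σ) and its Jacobian, and all other data are known.

The function Π and the set $\mathcal S^+$ are now formed from $\Lambda(\cdot,\sigma_0(\boldsymbol x))$ with $\boldsymbol x$ frozen. Following [1, Theorem 3], a profile is *certified* if the followers play best responses and Assumption 2 holds for this frozen problem. A certified profile is an NE, by the identity preceding (4).

## IV. Stackelberg Equilibrium Computation

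The main result is the following. Its numerical constants have not been optimized.

*Theorem 1:* For p ≥ 2, κ ≥ 1, and 0 < ε < 1/200,

$$\binom{p+\lfloor10^{-8}\sqrt\kappa\rfloor}{p}\le\mathcal T(p,\kappa,\epsilon)\le\binom{p+\lceil30\sqrt\kappa\ln(1/\epsilon)\rceil}{p}.$$

Subsection A proves the upper bound by approximately solving $G(\eta)y=b(\eta)$ for all $\eta\in\mathcal S^+$ at once. Subsection B constructs a family of such systems that fewer queries cannot exhaust. Subsection C turns an unsolved member of the family into the certificate of a game, without changing any answer already given.

### A. Algorithm Design

A query at 0 reveals c and $b_1,\dots,b_p$. After that, one query at a suitable multiple of a vector v reveals $A_1v,\dots,A_pv$.

---
**Algorithm 1**

**Input:** degree d.

**Initialize:** query 0, and set $v_{j,0}=b_j$ for j = 0, …, p.

**for** each multi-index $\nu\in\mathbb N^p$ with |ν| ≤ d, in order of increasing |ν|, and each j **do**

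  If ν ≠ 0, set $v_{j,\nu}=\sum_{i:\nu_i>0}A_iv_{j,\nu-e_i}$.

  Obtain $A_1v_{j,\nu},\dots,A_pv_{j,\nu}$ with one query.

**end for**

**Output:** a minimizer $\hat y$ of J on $\mathcal K\cap\Omega_y$, where $\mathcal K=\mathrm{span}\{v_{j,\nu}\}$.

---

The answers determine J on $\mathcal K$, so the last line needs no further query.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold and 0 < ε < 1. With $d=\lceil2\sqrt\kappa\ln(10^5/\epsilon)\rceil$, Algorithm 1 returns an ε-SE after $1+(p+1)\binom{p+d}{p}$ queries.

*Proof:* Induction on k gives $A(\eta)^kb_j=\sum_{|\nu|=k}\eta^\nu v_{j,\nu}$ for k ≤ d. Hence $\mathcal K$ contains $q(G(\eta^\diamond))b(\eta^\diamond)$ for every polynomial q of degree at most d. By Lemma 1, one such vector is within $8\exp(-2d/\sqrt{41\kappa})$ of $y^\diamond$. Its projection onto $\Omega_y$ stays in $\mathcal K$ and is no farther from $y^\diamond$. By (4),

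$$J(\hat y)-J(y^\diamond)\le1271\cdot64\exp(-4d/\sqrt{41\kappa})\le\epsilon.\qquad\square$$

For d ≥ 1, doubling d multiplies $\binom{p+d}{p}$ by $\prod_{i=d+1}^{2d}(1+p/i)\ge1+p/2$. Since $(1+p/2)^2\ge p+2$ for p ≥ 2, the query count is at most $\binom{p+4d}{p}$. For ε < 1/200 we have $4d\le30\sqrt\kappa\ln(1/\epsilon)$. This proves the upper bound of Theorem 1.

### B. A Hard Family of Linear Systems

Let p ≥ 2. The parameters of the family lie in the band

$$\Theta=\{\theta\in\mathbb S:\tfrac12\le\sqrt p\,\theta_p\le3,\ \theta_p^2\le0.99\}.$$

We first bound its measure. The variable $Z=p\theta_p^2$ has $\mathbb EZ=1$ and $\mathbb EZ^2\le3$. The Paley–Zygmund and Markov inequalities give $\Pr(Z\ge1/4)\ge3/16$ and $\Pr(Z>9)\le1/27$. The angle of $(\theta_{p-1},\theta_p)$ is uniform, so $\Pr(\theta_p^2>0.99)\le\frac2\pi\arcsin0.1<0.064$. By symmetry,

$$\Pr(\Theta)\ge\tfrac12\big(\tfrac3{16}-\tfrac1{27}-0.064\big)>\tfrac1{32}.\tag{5}$$

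*Definition 2:* A *gate* on a Hilbert space $\mathcal M$ is an operator U(θ) that is linear in $\theta\in\mathbb R^p$ and orthogonal for $\theta\in\mathbb S$. A map $\psi:\mathbb S\to\mathcal M$ has *depth D* if $\psi(\theta)=U_D(\theta)\cdots U_1(\theta)\psi_0$ for some gates $U_t$ and a unit vector $\psi_0$.

The next lemma provides maps whose values do not fit near any small subspace.

*Lemma 3:* Let D be a positive multiple of 4. Suppose that either

(1) $K=(p/D)^{D/2}$, or

(2) D ≥ 8p and $K=(D/(4p))^{p-1}$.

Then there is a map ψ of depth D such that every subspace W with dim W ≤ K/128 satisfies $\mathrm{dist}(\psi(\theta),W)\ge1/2$ for some θ ∈ Θ.

*Proof:* It suffices to find ψ and a closed subspace $\mathcal M'$ such that $\chi=P_{\mathcal M'}\psi$ satisfies

$$\|\chi(\theta)\|^2\ge\tfrac12\ \text{ for all }\theta,\qquad\mathbb E\langle f,\chi(\theta)\rangle^2\le\|f\|^2/K\ \text{ for all }f.\tag{6}$$

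Indeed, let $W'=P_{\mathcal M'}W$. By (5), the average of $\|P_{W'}\chi\|^2$ over Θ is at most $32\dim W/K\le1/4$. For some θ ∈ Θ we then have $\mathrm{dist}(\psi(\theta),W)^2\ge\mathrm{dist}(\chi(\theta),W')^2\ge1/4$.

(1) Apply γ(θ) to each factor of $\omega^{\otimes D}$ in turn, and take $\chi=\psi=(\gamma(\theta)\omega)^{\otimes D}$. The covariance operator of ψ has the same norm as the integral operator with kernel $\langle\psi(\theta),\psi(\theta')\rangle=(\theta^\top\theta')^D$. This kernel is nonnegative and symmetric, and each of its rows has mean

$$\prod_{i=0}^{D/2-1}\frac{2i+1}{p+2i}\le(D/p)^{D/2}.$$

Schur's test gives (6).

(2) On $L^2(\mathbb S;\mathbb R^s)$, multiplication by the function $\zeta\mapsto\gamma(\zeta)\gamma(\theta)$ is a gate. Applying it t times to the constant function ω gives

$$\varphi_t(\theta)(\zeta)=(\gamma(\zeta)\gamma(\theta))^t\omega.$$

Define $\psi=\sqrt{4/D}\,\bigoplus_t\varphi_t$, where t runs over the D/4 even integers in (D/2, D]. This map has depth D. In summand t, the remaining D − t gates are taken to be γ(θ), and they cancel in pairs.

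Write $\theta=\zeta\cos\phi+\nu\sin\phi$, where ν is a unit vector orthogonal to ζ. By (1), γ(ζ)γ(ν) is skew-symmetric with square −I. Thus

$$\varphi_t(\theta)(\zeta)=\cos(t\phi)\,\omega+\sin(t\phi)\,\gamma(\zeta)\gamma(\nu)\omega.\tag{7}$$

The inner product of two such vectors with the same ζ is

$$\cos t\phi\cos t\phi'+(\nu^\top\nu')\sin t\phi\sin t\phi'.$$

It is unchanged when one orthogonal map is applied to ζ, θ, and θ′. Averaging over ζ shows that $\langle\varphi_t(\theta),\varphi_t(\theta')\rangle$ depends only on $\theta^\top\theta'$.

By Lemma 2, we can expand $\varphi_t(\theta)=\sum_{\ell\le t}\sum_iY_{\ell i}(\theta)f_{t\ell i}$. For fixed t, the vectors $f_{t\ell i}$ are mutually orthogonal, and $\mu_{t\ell}=h_\ell\|f_{t\ell i}\|^2$ does not depend on i. The part of degree ℓ has squared norm $\mu_{t\ell}$ at every θ, so $\sum_\ell\mu_{t\ell}=1$.

The derivative of (7) in φ has norm t. Consequently, with ∇ the spherical gradient,

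$$\sum_\ell\mu_{t\ell}\,\ell(\ell+p-2)=\mathbb E\|\nabla\varphi_t\|^2\ge t^2.$$

Since $t(t+p-2)-\ell(\ell+p-2)\ge t(t-\ell)$, it follows that $\sum_\ell\mu_{t\ell}(t-\ell)\le p-2$. Hence the degrees in (t − 2p, t] carry at least half of the mass.

In summand t, retain the span of the $f_{t\ell i}$ with these degrees. Let $\mathcal M'$ be the direct sum of these spans. Then $\|\chi(\theta)\|^2\ge1/2$, and $\chi=\sum_{\ell,i}Y_{\ell i}F_{\ell i}$ with mutually orthogonal $F_{\ell i}$.

Each degree ℓ is retained in at most p summands, and only if ℓ > D/2 − 2p ≥ D/4. Using $h_\ell\ge(\ell/p)^{p-2}$, we obtain

$$\|F_{\ell i}\|^2\le\frac{4p}{Dh_\ell}\le\Big(\frac{4p}D\Big)^{p-1}.$$

Bessel's inequality gives (6). □

In case (2), Lemma 3 yields about $D^{p-1}$ independent directions for fixed p. To reach $D^p$, we make each direction cost about D queries. Fix

$$\rho=\mathrm e^{-1/D},\qquad g_t=\sqrt{1-\rho^2}\,\rho^t\quad(t\ge0),$$

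so that ‖g‖ = 1. On $\ell^2(\mathcal M)$ define $(Xv)_t=(v_{t-1}+v_{t+1})/2$, with $v_{-1}=0$.

*Lemma 4:* Let D ≥ 2, and let $E_0$ consist of all sequences supported at t = 0. Suppose that $E_k=E_{k-1}+\mathbb RXv^k$ with $v^k\in E_{k-1}$. Then, for each k, there is a subspace $W\subset\mathcal M$ with dim W ≤ 2k/D such that

$$\mathrm{dist}(g\otimes f,E_k)\ge\tfrac14\,\mathrm{dist}(f,W)\qquad\text{for all }f\in\mathcal M.$$

*Proof:* The map $f\mapsto\mathrm{dist}(g\otimes f,E_k)^2$ is the quadratic form of a bounded positive semidefinite operator. Let W be its spectral subspace for [0, 1/16]. The distance inequality follows, and it remains to bound dim W.

Take orthonormal $f_1,\dots,f_r\in W$. Since $E_k$ is closed, there are $y^j\in E_k$ with $\|y^j-g\otimes f_j\|\le1/4$.

Let $C_t$ be the Chebyshev polynomials of the second kind. To a finitely supported sequence v attach the vector polynomial

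$$\hat v(\lambda)=\sum_tC_t(\lambda)\big(\langle f_i,v_t\rangle\big)_{i=1}^r.$$

The three-term recurrence gives $\widehat{Xv}=\lambda\hat v$.

We claim that every minor of a matrix whose columns come from $E_k$ in this way has degree at most k. For k = 0 the columns are constant. In the inductive step, each column is a column from $E_{k-1}$ plus a multiple of $\lambda\hat v^k$. In the multilinear expansion of a minor, the terms that use $\lambda\hat v^k$ twice vanish. So the degree rises by at most one, which proves the claim.

Define

$$R(\lambda)=I_r-\frac{1-2\rho\lambda+\rho^2}{\sqrt{1-\rho^2}}\,[\hat y^1(\lambda),\dots,\hat y^r(\lambda)].$$

Expansion in principal minors gives deg det R ≤ k + r. Also, $R=I_r$ at $\lambda=(\rho+\rho^{-1})/2$.

On [−1, 1] we have $\sum_t\rho^tC_t(\lambda)=(1-2\rho\lambda+\rho^2)^{-1}$. The functions $C_t(\cos\phi)$ are orthonormal for the measure $\pi^{-1}\sin^2\phi\,d\phi$ on [0, 2π]. With $z=\mathrm e^{\mathrm i\phi}$, Parseval's identity applied to the errors $g\otimes f_j-y^j$ gives

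$$\frac1\pi\int_0^{2\pi}\frac{(1-\rho^2)\sin^2\phi}{|1-\rho z|^4}\,\|R(\cos\phi)\|_F^2\,d\phi\le\frac r{16}.\tag{8}$$

The function

$$F(z)=z^{k+r}\Big(\frac{1-z^2}{1-\rho z}\Big)^r\det R\Big(\frac{z+z^{-1}}2\Big)$$

is holomorphic near the closed unit disc, and $F(\rho)=\rho^{k+r}$. On the unit circle, $|1-z^2|^2=4\sin^2\phi$ and $|\det R|^{2/r}\le\|R\|_F^2/r$. Since $|F|^{2/r}$ is subharmonic, (8) yields

$$\rho^{2(k+r)/r}\le\frac1{2\pi}\int_0^{2\pi}|F(z)|^{2/r}\frac{1-\rho^2}{|1-\rho z|^2}\,d\phi\le\frac18.$$

As ln 8 > 2, we get k/r > D − 1 ≥ D/2. Hence r ≤ 2k/D. □

We now encode a map ψ of depth D in a linear system on $\mathcal H=\ell^2(\mathbb R^s\otimes\mathcal M)$. Set $\tilde U_t(\theta)=I\otimes U_t(\theta)$ for 1 ≤ t ≤ D, and $\tilde U_t(\theta)=\gamma(\theta)\otimes I$ for t > D. Define

$$(H(\theta)v)_t=-\frac\rho{1+\rho^2}\Big(\tilde U_t(\theta)v_{t-1}+\tilde U_{t+1}(\theta)^\top v_{t+1}\Big),$$

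where the first term is omitted for t = 0. The operator H(θ) is self-adjoint and linear in θ.

For $\theta\in\mathbb S$, the orthogonal block-diagonal operator with blocks $\tilde U_t\cdots\tilde U_1$ conjugates H(θ) to $-X/\cosh(1/D)$. Since ‖X‖ ≤ 1 and $\cosh x\ge1+x^2/2$,

$$\|H(\theta)\|\le1,\qquad I+H(\theta)\succeq\frac1{3D^2}I.\tag{9}$$

Define the unit vector u(θ) by

$$u(\theta)_t=g_t\,\tilde U_t(\theta)\cdots\tilde U_1(\theta)(\omega\otimes\psi_0).$$

Let $\beta\in\mathcal H$ be supported at t = 0, with value $g_0(1+\rho^2)^{-1}\omega\otimes\psi_0$. Substitution gives

$$(I+H(\theta))u(\theta)=\beta,\qquad\langle\beta,u(\theta)\rangle=\tau\triangleq\frac{1-\rho^2}{1+\rho^2}\in(0,1).\tag{10}$$

Neither β nor τ depends on θ. The information gained from k queries will be a subspace of the form

$$V_0=\mathbb R\beta,\qquad V_k=V_{k-1}+\{H(\theta)v^k:\theta\in\mathbb R^p\},\quad v^k\in V_{k-1}.\tag{11}$$

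*Lemma 5:* Let d ≥ 1 be an integer and $T=\binom{p+d}{p}$. There is a map ψ of depth $D\le3\cdot10^5d$ such that every subspace $V_T$ of the form (11) satisfies $\mathrm{dist}(u(\theta),V_T)\ge1/32$ for some θ ∈ Θ.

*Proof:* We first show, for any ψ of depth D ≥ 2, that there is $W\subset\mathcal M$ with

$$\dim W\le\min\Big\{pT+1,\frac{2^{p+1}T}D\Big\},\qquad\mathrm{dist}(u(\theta),V_T)\ge\frac1{16}\mathrm{dist}(\psi(\theta),W)\tag{12}$$

for all $\theta\in\mathbb S$. It suffices to give one W for each of the two dimension bounds.

For $f\in\mathbb R^s$, define $L_f:\mathcal H\to\ell^2(\mathcal M)$ by $(L_fv)_t=(f^\top\otimes I)v_{D+t}$. Then $\|L_f\|\le\|f\|$, and

$$(L_fu(\theta))_t=\mathrm e^{-1}g_t\,\big(f^\top\gamma(\theta)^t\omega\big)\,\psi(\theta).$$

For the first bound, use the contraction $v\mapsto\sum_tg_t(L_\omega v)_t$. By (1), it maps u(θ) to $\psi(\theta)/(\mathrm e(1+\rho^2))$. The image of $V_T$ has dimension at most pT + 1 and serves as W.

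For the second bound, observe that

$$L_fH(\theta)v+\frac{XL_{\gamma(\theta)f}v}{\cosh(1/D)}\in E_0.$$

At step k of (11), adjoin the s vectors $XL_{e_i}v^k$ to the chain of Lemma 4. Starting from $L_f\beta=0$, induction gives $L_fV_k\subset E_{sk}$ for all f simultaneously. Let W be given by Lemma 4 for $E_{sT}$.

For $\theta\in\mathbb S$, the unit vector $f=(\omega+\gamma(\theta)\omega)/\sqrt2$ is fixed by γ(θ). Thus $L_fu(\theta)=g\otimes\psi(\theta)/(\sqrt2\,\mathrm e)$. Since $4\sqrt2\,\mathrm e<16$, this proves (12).

It remains to choose D so that Lemma 3 applies to W. Put x = p/d.

If x ≥ 2200, take D = 8d and case (1), so that $K=(x/8)^{4d}$. We have $p+1\le T\le(\mathrm e(1+x))^d\le(3x)^d$. Because $x^2\ge128\cdot9\cdot8^4$,

$$128(pT+1)\le128T^2\le(128\cdot9x^2)^d\le K.$$

If x < 2200, take $D=3\cdot10^5d\ge8p$ and case (2). We have $T\le(\mathrm e(1+d/p))^p\le(6000d/p)^p$. Because $64/p\le6^p$,

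$$128\cdot\frac{2^{p+1}T}D\le\frac{4p}D\,12^pT\le\frac{4p}D\Big(\frac D{4p}\Big)^p=K.$$

In both cases, Lemma 3 and (12) finish the proof. □

### C. The Lower Bound

*Theorem 3:* Let p ≥ 2 and d ≥ 1 be integers, and let

$$\kappa\ge10^{16}d^2,\qquad T=\binom{p+d}{p},\qquad m\ge(p+1)T+3.$$

Fix any follower network. There is a leader cost (3), with $\Phi(\xi)=\frac12\|\xi\|^2$, that has the following property. For every deterministic algorithm making fewer than T queries, there are follower costs (2) such that Assumptions 1 and 2 hold and the output satisfies

$$\|\hat y-y^\diamond\|>1,\qquad J(\hat y)-J(y^\diamond)\ge\frac1{200}.$$

This remains true if the algorithm knows the leader's cost and each query also reveals BR(y).

*Proof:* Take the system of Lemma 5. Extend H(θ) by zero to $\mathcal H\oplus\mathcal Z$, where $\mathcal Z$ is an infinite-dimensional Hilbert space. Put

$$\eta(\theta)=(\theta_1,\dots,\theta_{p-1},\sqrt p\,\theta_p),$$

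and define $B(\eta)=\sum_j\eta_jB_j$ by B(η(θ)) = H(θ). Then ‖B(η)‖ ≤ ‖η‖ for all η. Set

$$c=5e_p,\qquad b_0=\|\beta\|e_1,\qquad b_1=\dots=b_p=0,\qquad\bar\Gamma_j(v)=\tfrac12\langle v,B_jv\rangle+c_j.$$

*Step 1: Answering the queries.* Regard the output as a final query, repeated if necessary, so that there are exactly T queries $y^1,\dots,y^T$. We build a linear isometry ι from a growing subspace of $\mathbb R^m$ onto $V_k\oplus Z_k$, where $Z_k\subset\mathcal Z$. Initially $\iota b_0=\beta$ and $Z_0=\{0\}$.

Suppose that $y^k$ has a nonzero component orthogonal to the current domain. Send the direction of that component to a new unit vector of $\mathcal Z$ orthogonal to $Z_{k-1}$, and add this vector to form $Z_k$. Otherwise, put $Z_k=Z_{k-1}$.

In either case, the $\mathcal H$-component $v^k$ of $\iota y^k$ lies in $V_{k-1}$. Form $V_k$ by (11), and extend ι on at most p further directions so that its range is $V_k\oplus Z_k$. Answer with the value $\bar\Gamma(\iota y^k)$ and the gradients $\iota^{-1}B_j\iota y^k$.

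The whole process uses at most 1 + (p + 1)T ≤ m − 2 dimensions.

*Step 2: Planting the equilibrium.* By Lemma 5, there is θ ∈ Θ such that u = u(θ) satisfies

$$\delta\triangleq\mathrm{dist}(u,V_T)\in[1/32,1].$$

Let $v=(u-P_{V_T}u)/\delta$, so that ⟨v, u⟩ = δ. Let $w\in\mathcal Z$ be a unit vector orthogonal to $Z_T$. Extend ι to all of $\mathbb R^m$ so that its range $\mathcal R$ contains v and w. From now on, identify $\mathbb R^m$ with $\mathcal R$. Note that $u\in\mathcal R$.

Write η = η(θ). By (10),

$$\alpha^2\triangleq2\eta^\top(\bar\Gamma(u)-\eta)=\tau-1+10\eta_p-2\|\eta\|^2.$$

We have $1/2\le\eta_p\le3$ and $\max\{1,\eta_p^2\}\le\|\eta\|^2\le1+\eta_p^2$. Hence $3/2\le\alpha^2\le25/2$, and we take α > 0. Define

$$y^\diamond=u+\alpha w,\qquad z=\frac{\delta w-\alpha v}{\sqrt{\delta^2+\alpha^2}},\qquad q=\frac{2(\eta-\bar\Gamma(u))}{\alpha^2}.$$

Then ‖z‖ = 1, $z^\top y^\diamond=0$, and $\eta^\top q=-1$. The matrices of the game are

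$$A_j=P_{\mathcal R}B_j|_{\mathcal R}+\frac{\eta_j}{\|\eta\|^2}zz^\top+q_jww^\top.\tag{13}$$

Every query is orthogonal to v and w, and $B_jy^k\in\mathcal R$. Therefore (13) reproduces all the answers of Step 1.

*Step 3: Checking the assumptions.* We have $\|\bar\Gamma(u)-c\|\le1/2$ and $\|\eta-c\|\le\sqrt{1+4.5^2}$, so ‖q‖ < 7. Hence ‖A(ζ)‖ ≤ 9‖ζ‖ for all ζ, and Assumption 1 holds.

Next, $\|y^\diamond\|^2\le27/2<16$ and $\|\eta\|^2\le10<16$. Since $B_jw=0$,

$$\Gamma(y^\diamond)=\bar\Gamma(u)+\tfrac12\alpha^2q=\eta.$$

Furthermore,

$$G(\eta)=P_{\mathcal R}(I+H(\theta))|_{\mathcal R}+zz^\top-ww^\top,$$

so (10) gives $G(\eta)y^\diamond=\beta=b_0$. Both stationarity equations hold with $\eta^\diamond=\eta$.

To bound G(η) from below, write y = y′ + aw with y′ ⊥ w, and let $S=\|y'\|^2+(z^\top y)^2$. By (9),

$$y^\top G(\eta)y=\langle y',(I+H(\theta))y'\rangle+(z^\top y)^2\ge\frac S{3D^2}.$$

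The definition of z gives $\delta a=\sqrt{\delta^2+\alpha^2}\,z^\top y+\alpha v^\top y'$. By the Cauchy–Schwarz inequality, $\delta^2a^2\le(\delta^2+2\alpha^2)S\le26S$. Thus $\delta^2\|y\|^2\le27S$, and

$$G(\eta)\succeq\frac{\delta^2}{81D^2}I\succeq\frac1{(288D)^2}I\succeq\frac1\kappa I,$$

because $288D\le10^8d$. Assumption 2 holds.

*Step 4: Bounding the error.* Since $\hat y\perp w$, we have $\|\hat y-y^\diamond\|\ge\alpha>1$. For the cost, introduce

$$\bar\Pi(y,\zeta)=\tfrac12\langle y,(I+B(\zeta))y\rangle-\langle\beta,y\rangle+c^\top\zeta-\tfrac12\|\zeta\|^2.$$

As $\Gamma(\hat y)=\bar\Gamma(\hat y)$, we have $J(\hat y)\ge\bar\Pi(\hat y,\zeta)$ for every ζ.

Obtain η′ from η by changing the signs of its first p − 1 coordinates. Then η′ = η(θ′) for some $\theta'\in\mathbb S$. By (9) and (10), both $\bar\Pi(\cdot,\eta)$ and $\bar\Pi(\cdot,\eta')$ have minimum

$$-\tfrac12\tau+5\eta_p-\tfrac12\|\eta\|^2$$

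over $\mathcal H\oplus\mathcal Z$. By Step 3, this number equals $\Pi(y^\diamond,\eta)=J(y^\diamond)$. Consequently,

$$\begin{aligned}J(\hat y)&\ge\bar\Pi\Big(\hat y,\frac{\eta+\eta'}2\Big)=\frac{\bar\Pi(\hat y,\eta)+\bar\Pi(\hat y,\eta')}2+\frac{\|\eta-\eta'\|^2}8\\&\ge J(y^\diamond)+\frac{1-\theta_p^2}2\ge J(y^\diamond)+\frac1{200}.\end{aligned}$$

*Step 5: Realizing the game.* Take n = pm, and split $\sigma\in\mathbb R^n$ into blocks $\sigma^{(1)},\dots,\sigma^{(p)}\in\mathbb R^m$. Put

$$\Lambda_j(y,\sigma)=\tfrac12y^\top\sigma^{(j)}+c_j.$$

This leader cost does not depend on the algorithm.

Let M be the matrix obtained by stacking $A_1,\dots,A_p$, and set $Q_i=2I_n$ and $P_{0i}=-3M$. The matrix $Q=(2I_N+\mathcal A)\otimes I_n$ is invertible, since $\mathcal A$ has spectral radius one. The profile $x_i=My$ solves the followers' first-order conditions, so it is BR(y).

The resulting Γ has the Hessians (13). Finally, BR(y) consists only of the vectors $A_jy$, which a query already reveals. □

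Taking $d=\lfloor10^{-8}\sqrt\kappa\rfloor$ proves the lower bound of Theorem 1 when d ≥ 1. When d = 0, the bound says only that one query is necessary. This follows from the two games with $\Phi=\frac12\|\cdot\|^2$, $b_0=0$, and $\Gamma(y)=(\pm2-y_1)e_1$: any fixed output has error at least 1 in one of them. Theorem 1 is proved.

*Remark 1:* With m + 1 queries one can recover Γ entirely. The dimension required in Theorem 3 is therefore optimal up to a factor of order p.

*Remark 2:* The hard games can be written exactly in the form [1, (3)], with p + 1 measures. Add the measure $\Lambda_0=\frac12\|y\|^2-b_0^\top y$, and use $\tilde\Phi(\xi_0,\xi)=\exp(\xi_0+\frac12\|\xi\|^2)$. This function has a positive definite Hessian and is smooth on bounded sets. The reduced cost becomes $\mathrm e^J$, with the same SE and with certificate $\mathrm e^{J(y^\diamond)}(1,\eta^\diamond)$. Since $|J(y^\diamond)|$ is bounded by an absolute constant, the lower bound carries over with different absolute constants.

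## V. Nash Equilibrium Computation

Algorithm 1 never identifies the certificate. It collects all candidates and lets the leader's cost choose among them. Candidates for an NE cannot be ranked in this way, and no dimension-free bound holds.

Let m ≥ 3. On any network, take scalar followers with $\Omega_i=[-2,2]$, $Q_i=2$, and $P_{0i}=-3e_1^\top$. Take $b_0=0$, $\Phi(\xi)=\frac12\|\xi\|^2$, and

$$\Lambda_1=2\sigma_0-y_1+\varsigma(w^\top y)^2,\qquad\Lambda_2=1-(w^\top y)^2.\tag{14}$$

The unknowns are the sign ς ∈ {−1, 1} and the unit vector $w\perp e_1$.

*Theorem 4:* For the games (14), the following statements hold.

(1) Each game has an NE certified with κ = 1. One projection onto $\mathcal S^+$ suffices to find it.

(2) For ε < 1/16, every deterministic algorithm that finds an ε-NE of all these games from first-order queries alone needs at least m − 2 queries in the worst case.

*Proof:* (1) Let $x_i=\varsigma$ for all i, and let $y=\varsigma e_1$. The followers' gradients vanish, and η = Λ = (ς, 1). Moreover, $\nabla_y\Pi=y-\eta_1e_1=0$. The Hessian

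$$G(\eta)=I+2(\varsigma\eta_1-\eta_2)ww^\top$$

equals I at this η, so the profile is certified. The point (1, 1) belongs to $\mathcal S^+$ exactly when ς = 1. Projecting it reveals ς, and hence this NE.

(2) Suppose that an algorithm makes at most m − 3 queries. Answer them with the values and derivatives of $(2\sigma_0-y_1,1)$, and let $(\hat{\boldsymbol x},\hat y)$ be the output. Choose w orthogonal to $e_1$, to $\hat y$, and to all queried strategies y. The answers then agree with (14) for both signs.

Put $\sigma=\sigma_0(\hat{\boldsymbol x})\in[-2,2]$, and choose ς with ςσ ≤ 0. The leader's cost satisfies

$$J^L(\hat y,\sigma)\ge\tfrac12\hat y_1^2+\tfrac12(2\sigma-\hat y_1)^2+\tfrac12\ge\sigma^2+\tfrac12.$$

The feasible deviation $\sigma e_1+w/2$ has cost

$$\tfrac12\sigma^2+\tfrac18+\tfrac12\big(\sigma+\tfrac\varsigma4\big)^2+\tfrac9{32}\le\sigma^2+\tfrac12-\tfrac1{16}.$$

Thus the output is not an ε-NE. □

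## VI. Comparison With Projected and Randomized Algorithms

The games of Theorem 3 become easy if either the projection or randomness is allowed. The following bounds are consequences of standard methods, and are included to quantify the gap.

*Proposition 1:* Suppose that Assumptions 1 and 2 hold, $\Phi(\xi)=\frac12\|\xi\|^2$, and 0 < ε < 1/200.

(1) Algorithm 1 of [1], with a suitable step size, finds an ε-SE with $O(\kappa^2\ln(1/\epsilon))$ queries and projections onto $\mathcal S^+$.

(2) A randomized algorithm with no access to $\mathcal S^+$ finds an ε-SE with probability at least 0.9, using $O\big((\kappa/\epsilon)^{3/2}\ln(\kappa/\epsilon)\ln(m\kappa/\epsilon)\big)$ queries.

*Proof:* (1) On $\Omega_y\times\mathcal S^+$, the map $(\nabla_y\Pi,-\nabla_\eta\Pi)$ is 91-Lipschitz and $\kappa^{-1}$-strongly monotone. (The modulus is the smaller of the two convexity parameters, although [1, Theorem 2] prints the larger.) The map vanishes at $(y^\diamond,\eta^\diamond)$. With step size $1/(91^2\kappa)$, each projected step multiplies the squared distance to this point by at most $1-(91\kappa)^{-2}$. Now apply (4).

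(2) Start from $\eta^1=0$. For t = 1, …, k, use Lemma 1(2) to find $y^t$ that minimizes $\Pi(\cdot,\eta^t)$ on $\Omega_y$ within δ, with failure probability at most 1/(10k). Then take a gradient ascent step of size 1/t on $\Pi(y^t,\cdot)$, and project onto the ball ‖η‖ ≤ 4.

These functions of η are 1-strongly concave, and their gradients on the ball are bounded by an absolute constant. For such functions, this iteration has regret O(1 + ln k) [16, Theorem 1]:

$$\sum_{t=1}^k\big[\Pi(y^t,\eta^\diamond)-\Pi(y^t,\eta^t)\big]\le O(1+\ln k).$$

If no inner solve fails, then $\Pi(y^t,\eta^t)\le\Pi(y^\diamond,\eta^t)+\delta\le J(y^\diamond)+\delta$. Also, $\Pi(y^t,\eta^\diamond)\ge J(y^\diamond)+\|y^t-y^\diamond\|^2/(2\kappa)$. The average $\bar y$ of the iterates therefore satisfies

$$\|\bar y-y^\diamond\|^2\le2\kappa\Big(\delta+O\Big(\frac{1+\ln k}k\Big)\Big).$$

Choose δ of order ε/κ and k of order (κ/ε) ln(κ/ε), and apply (4). □

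Fix the accuracy, and take the smallest dimension allowed in Theorem 3 with $d=\lfloor10^{-8}\sqrt\kappa\rfloor$. As κ → ∞, the query counts on the hard games are as follows.

| Algorithm | Fixed p ≥ 2 | $p=\lceil\sqrt\kappa\rceil$ |
|---|---|---|
| Deterministic, with projection onto $\mathcal S^+$ | $O(\kappa^2)$ | $O(\kappa^2)$ |
| Randomized, queries only | $O(\kappa^{3/2}\ln^2\kappa)$ | $O(\kappa^2\ln\kappa)$ |
| Best deterministic, queries only | $\Theta(\kappa^{p/2})$ | $2^{\Theta(\sqrt\kappa)}$ |

Already for p = 5, no deterministic algorithm using only first-order queries matches the rate of [1].

## VII. Concluding Remarks

For bounded data, p ≥ 2, and fixed accuracy below 1/200, the dimension-free deterministic query complexity of a certified SE is $\binom{p+\Theta(\sqrt\kappa)}{p}$. For a certified NE it is infinite. The projection in the algorithms of [1] thus supplies information that no deterministic use of gradients can replace cheaply.

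Some questions remain open. Our SE bounds do not match in their dependence on ε as ε → 0. The constant $10^{-8}$ makes the lower bound an asymptotic statement, and it says little about moderate κ. We have also not determined the optimal randomized complexity.
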